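# What Is Structure Worth in Null Draws? Sharp Exchange Rates for False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

## Abstract

When p-values are estimated from null draws, structure among the hypotheses should reduce the number of draws needed. We ask by how much. We allow arbitrary structure and consider signals strong enough that sampling is the bottleneck. The answer is set by the description length $L(S)$ of the non-null set $S$.

First, for any code we give a rule that controls the false discovery rate at level $\tau$ in finite samples, however wrong the code is. It finds all strong signals at a geometric-mean cost of about $e^{L(S)/|S|}/(e\tau)$ draws each. A Kraft inequality shows that every adaptive policy pays some code length, and the factor $1/(e\tau)$ is optimal as $\tau\to0$.

Second, we determine the minimax power under a total budget of $B$ draws. With $N$ hypotheses, at most $s$ signals and $e^H$ candidate sets, the best miss rate attainable without an almost entirely false list is asymptotically
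$$\Big(1-\frac{B}{N\ln(N/s)}\Big)_+\min\Big\{1,\frac{NH}{sB}\Big\}.$$
This includes budgets far below one draw per hypothesis.

## 1 Introduction

Suppose a geneticist tests a million markers, a hundred of which are so strongly associated that no permuted dataset will ever beat them. The Benjamini–Hochberg (BH) procedure at level $0.1$ cannot report them until each has survived about $10^5$ permutations. If the hundred markers form ten runs along the genome, far fewer permutations ought to suffice. The geneticist would like this saving, while keeping the error guarantee if the belief about runs proves false.

Perets and Mannor [1] bring these ingredients together. They model each hypothesis by a finite count of null draws, pool information through a reproducing kernel, and allocate further draws adaptively. They report empirical savings from this combination. We ask for the exchange rate behind such savings: **how many null draws is a given structure worth?**

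There are two natural costs, the draws that each discovery must survive and the total budget. We show that the first is exponential in the description length per signal, and that the second is at most linear in it. In the example above, our first rule lowers the geometric-mean cost from $10^5$ draws to fewer than $70$, with exact FDR control.

Section 2 reviews related work and Section 3 sets up the model. Section 4 treats the draws per discovery, and Section 5 treats the total budget. Section 6 evaluates the rates for specific structures, including the kernel model. Full proofs are in the appendix.

## 2 Preliminary Definitions and Related Work

For a rejection set $\mathcal R$ and non-null set $S$, the **false discovery proportion** is $\mathrm{FDP}=|\mathcal R\setminus S|/(1\vee|\mathcal R|)$, and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$. A probability distribution $\nu$ on subsets of $\{1,\dots,N\}$ defines the **description length** $L(S)=\ln(1/\nu(S))$.

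**Monte Carlo testing.** Stopping at an exceedance goes back to Besag and Clifford [2], and betting on null draws is due to Fischer and Ramdas [3]. The procedures of [4, 5] adapt the number of draws to the BH threshold. They use no joint structure among the labels, so making $s$ discoveries requires p-values of at most $\tau s/N$. Adaptive data collection for multiple testing is studied more generally in [6]. Sequential tests with prior information on the signal set have been analyzed as the error levels tend to zero [7, 8].

**Structured FDR control.** AdaPT [9] and PLIS [10] are valid in finite samples under misspecified working models, but do not determine the Monte Carlo cost of a structure. Complexity penalties have been linked to FDR for priors on single hypotheses [11] and for unstructured sparse sets [12].

**Planted sets.** With strong signals and $m$ draws everywhere, the zero counts are the union of $S$ and a random set of density $1/(m+1)$. This is the planted model of Mossel et al. [13]. The closest earlier result is that of Lee et al. [14], who locate its minimax recovery thresholds for an arbitrary known family, up to a constant factor. Their sampling is nonadaptive, and they give no error guarantee outside the family. Castro and Tánczos [15] treat adaptive Gaussian measurements for particular families. To our knowledge, the results below are the first to cover arbitrary structure and adaptive sampling with FDR control under misspecification and sharp leading constants.

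**Borrowed tools.** We use the sequential factorization of a mixture likelihood [16]; see [17] for mixtures over signal configurations. We also use conditional p-values after screening [18], Storey's adaptive step-up rule [19, 20], online-to-batch conversion [21], and strong soft covering [22]. The main new step is an inequality showing that every null which survives screening shortens the screening by enough to pay for its own removal.

## 3 Problem Setup and Methods

**Observation layer.** As in [1], hypothesis $i$ has a latent p-value $p_i^*$. Given $p_i^*$, its null draws exceed the observed statistic independently with probability $p_i^*$. We call this binary sequence its *stream*. After $m_i$ draws we have seen $k_i$ exceedances. We call $n_i=m_i+1$ the *depth*, and say that $i$ is *unbeaten* if $k_i=0$.

**Assumption 1 (Uniform independent nulls).** For $i\notin S$, $p_i^*$ is uniform on $[0,1]$. The null streams are independent of one another and of the collection of non-null streams.

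This assumption is in force throughout. If $G_i$ is the index of the first exceedance of a null, then
$$\mathbb P(G_i\ge n)=\int_0^1(1-p)^{n-1}\,dp=\frac1n. \tag{1}$$

**Structural layer.** The set $S$ is fixed and arbitrary. The analyst's beliefs enter through a working prior $\nu$, which need not be correct.

**Policy layer.** A *policy* repeatedly chooses a hypothesis to sample, using all past draws and independent randomization. It stops almost surely and outputs $\mathcal R$.

Write $\mathbb P_S$ for the law under which the non-nulls are *ideal*, meaning $p_i^*=0$ for $i\in S$. By (1), every finite transcript $y$ of every policy satisfies
$$\mathbb P_S(y)=\mathbb P_\emptyset(y)\prod_{i\in S}\Lambda_i,\qquad \Lambda_i=n_i\,\mathbb 1\{k_i=0\}. \tag{2}$$
Lower bounds for ideal signals transfer to other alternatives, including the Beta alternatives of [1].

**Lemma 1 (Ideal signals are the easiest).** *Suppose the non-null streams are independent, with latent p-values drawn from a law $f_1$. For every policy there is another policy with the following property. For every $S$, the law of its depths and rejections under $\mathbb P_S$ equals that of the original policy under $(S,f_1)$.*

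## 4 Draws per Discovery and FDR Control

We measure the cost of finding $S$ by
$$D(S)=\mathbb E_S\sum_{i\in S}\ln(m_i+1),$$
so that $e^{D(S)/|S|}$ is the geometric-mean depth of a signal.

Let $\nu$ give positive mass to every subset. At any moment, define
$$Z=\sum_U\nu(U)\prod_{j\in U}\Lambda_j,\qquad \pi_i=\frac1Z\sum_{U\ni i}\nu(U)\prod_{j\in U}\Lambda_j. \tag{3}$$
Thus $1-\pi_i$ is the local FDR under the working model. Put $\phi(u)=u-1-\ln u$, and let $w>1$ solve $\phi(w)=1/(2e\tau)$.

**Rule A: Screen and Confirm.** Sampling of a hypothesis always ends at its first exceedance.

1. *Screen.* Give each hypothesis wealth $W_i=1$. Cycle through the unbeaten hypotheses with $W_i<w$, drawing once at each, until none remain. After a draw at $i$, multiply $W_i$ by $1+\pi_i/n_i$ if $i$ is still unbeaten, and by $1-\pi_i$ otherwise. Here $\pi_i$ and $n_i$ are evaluated before the draw. Let $d_i$ be the depth when screening ends, and let $\mathcal C=\{i:W_i\ge w\}$ be the *shortlist*.
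2. *Calibrate.* Advance each $i\in\mathcal C$ to depth $2d_i$. Set
$$\hat F=2\big(1+\#\{i\in\mathcal C:\ i\text{ is now beaten}\}\big),\qquad t_r=\min\{1/2,\ \tau r/\hat F\}.$$
3. *Confirm.* For $r=|\mathcal C|,\dots,1$, advance each unbeaten $i\in\mathcal C$ to depth $\lceil d_i/t_r\rceil$. At the first $r$ for which at least $r$ remain unbeaten, reject them and stop. If there is no such $r$, reject nothing.

**Theorem 1 (Every code is attainable).**

*(a) For every $S$ and every law of the non-null streams, Rule A stops almost surely and has $\mathrm{FDR}\le\tau$.*

*(b) Under $\mathbb P_S$ with $S\ne\emptyset$, it rejects all of $S$, and*
$$D(S)\le L(S)+|S|\ln C_\tau+\frac1{e\tau},\qquad C_\tau=2w+4. \tag{4}$$
*Moreover, $\mathbb E_S|\mathcal R|\le\Gamma_\tau|S|$, where $\Gamma_\tau$ depends only on $\tau$.*

Here $C_{0.1}<13$, and $C_\tau=1/(e\tau)+O(\ln(1/\tau))$ as $\tau\to0$. The bound holds for each $S$ separately and requires no sparsity.

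*Proof walkthrough.* The wealths multiply to $Z$, and $Z\ge\nu(S)\prod_{i\in S}d_i$. A signal's wealth stays below $w+1$, so the signals' total log-depth is controlled by $L(S)$. The danger is that a wrong prior shortlists many nulls, which makes confirmation expensive. However, a null's wealth is a mean-one martingale. If it often reaches $w$, its expected logarithm must be correspondingly negative. Each shortlisted null therefore lowers the bound on the screening cost by $\phi(w)$. It raises the bound on the confirmation cost by $1/(2e\tau)$, and our choice of $w$ makes the two cancel.

For the converse, call a policy *exhaustive* on a family $\mathcal F$ of nonempty sets if $\mathbb P_S(\mathcal R\supseteq S)=1$ for every $S\in\mathcal F$.

**Theorem 2 (Kraft inequality for null draws).** *Consider any policy that is exhaustive on $\mathcal F$.*

*(a) If $\mathbb E_S|\mathcal R|\le\Gamma|S|$ for all $S\in\mathcal F$, then*
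$$\sum_{S\in\mathcal F}e^{-D(S)}\,(2e\Gamma)^{-|S|}<1.$$

*(b) If $\mathrm{FDR}\le\tau$ under $\mathbb P_S$ for all $S\in\mathcal F$, then*
$$\sum_{S\in\mathcal F}e^{-D(S)/(1-\tau)}\Big(\frac{1-\tau}{2e}\Big)^{|S|}<1.$$

The factor $1-\tau$ in (b) reflects a feature of the FDR, which allows a policy to reject everything with small probability without sampling. The list-size condition in (a) limits this device, and Rule A satisfies it.

**Corollary 1 (Attainable costs are code lengths).** *For any policy as in Theorem 2(a), there is a prior for which Rule A has cost at most $D(S)+|S|\ln(2e\Gamma C_\tau)+1/(e\tau)$ on every $S\in\mathcal F$.*

*Proof.* Give each $S\in\mathcal F$ its summand in Theorem 2(a), spread the remaining mass uniformly over all subsets, and apply (4). ∎

Any allocation policy in this class can therefore be matched, up to a constant factor in geometric-mean depth, by one with exact FDR control. This includes policies that keep sampling decided hypotheses to help their neighbors, a mechanism proposed in [1].

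**Theorem 3 (The constant is sharp).** *Call $C$ achievable if there is a constant $c$ such that, for all $N$ and $\nu$, some policy is exhaustive on all nonempty sets, has $\mathrm{FDR}\le\tau$ under every $\mathbb P_S$, and satisfies $D(S)\le L(S)+|S|\ln C+c$ for all $S$. The infimum $C_\tau^*$ of achievable constants satisfies $e\tau\,C_\tau^*\to1$ as $\tau\to0$.*

Rule A also has a guarantee for signals of any strength. To use at most $m=2M-1$ draws per hypothesis, end screening at depth $M$. During confirmation, discard any hypothesis whose required depth exceeds $2M$.

**Proposition 1 (Arbitrary signals).** *The capped rule has $\mathrm{FDR}\le\tau$. Condition on the non-null streams, and let $A$ be the set of non-nulls with no exceedance in their first $m$ draws. Then*
$$\mathbb E|A\setminus\mathcal R|\le\frac{L(A)+|S|\ln(eC_\tau)+(1+|S\setminus A|)/(e\tau)}{\ln(m+1)}.$$

If $\nu$ is the law of a uniformly random subset of a draw from $\nu_0$, then $L(A)\le\ln(1/\nu_0(S))+|S|\ln2$ for every $A\subseteq S$. Weak signals therefore do not destroy the benefit of the structure.

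## 5 Allocation of a Total Budget

We now count every draw, including those spent on nulls, and impose a hard limit $B$. Let $\nu$ be supported on sets of size at most $s$. Write $q=\ln(B/s)$, assume $q\ge16$, and set
$$n=\Big\lfloor\frac{B}{s\sqrt q}\Big\rfloor,\qquad J=\min\Big\{N,\Big\lfloor\Big(1-\frac3{\sqrt q}\Big)\frac Bq\Big\rfloor\Big\},\qquad J'=\Big\lfloor\frac B{q^2}\Big\rfloor .$$
To *examine* a hypothesis is to sample it until it is beaten or reaches depth $n$.

**Rule B: Survey and Follow Up.**

1. Examine $J$ distinct hypotheses in uniformly random order. Let $\pi^{(t)}$ be given by (3) after $t$ examinations, with $\Lambda_i$ replaced by $\tilde\Lambda_i=(1+\Lambda_i)/2$.
2. Draw $T$ uniformly from $\{0,\dots,J-1\}$. Examine the $J'$ remaining hypotheses with the largest $\pi_i^{(T)}$, or all of them if fewer remain.
3. Reject all examined unbeaten hypotheses if there are at least $R_0=(J+J')/(n\tau)$ of them. Otherwise reject nothing.

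If the budget runs out before these steps finish, reject nothing.

**Theorem 4 (The minimax power curve).** *Fix $\tau$, and let $s$, $N/s$ and $B/s$ tend to infinity. Define*
$$\Phi(H)=\Big(1-\frac{B}{N\ln(N/s)}\Big)_+\min\Big\{1,\frac{NH}{sB}\Big\}.$$

*(a) Rule B has $\mathrm{FDR}\le\tau$ in finite samples, for every $S$ and every law of the non-null streams. Uniformly over $\nu$ and $|S|\le s$,*
$$\mathbb E|S\setminus\mathcal R|\le\big(\Phi(L(S))+o(1)\big)\,s+2\sum_{i\in S}\mathbb E\min\{1,\ p_i^*B/s\}.$$

*(b) If $H/\ln N\to\infty$, there are families $\mathcal F$ of at most $e^H$ sets, each of size at most $s$, with the following property. Take any $f_1$ as in Lemma 1 and any policy using at most $B$ draws. Then for some $S\in\mathcal F$, with probability $1-o(1)$,*
$$|S\setminus\mathcal R|\ge(\Phi(H)-o(1))\,s\qquad\text{or}\qquad\mathrm{FDP}\ge1-o(1).$$

Taking $\nu$ uniform on $\mathcal F$, the two parts match whenever the non-null p-values are $o(s/B)$ in probability. As before, FDR control alone also permits rejecting everything with probability close to $\tau$. With that device allowed, the minimax expected number of misses is $((1-\tau)\Phi(H)+o(1))s$ (Appendix C.3).

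The first factor of $\Phi$ is the fraction of the space that the budget cannot examine. The second is the fraction of the signals there that the structure cannot predict. When $NH/s\le B\ll N\ln(N/s)$, the leading term reads
$$(\text{signals missed})\times(\text{draws per hypothesis})=\text{description length in nats}.$$

*Proof sketch.* An examination costs about $q$ draws. Each surveyed signal that the posterior failed to anticipate uses up about $q$ nats of $L(S)$. The survey is a random sample, so this also bounds the number of unanticipated signals elsewhere. For the converse, when labels are independent with density $\rho$, no draw adds more than $\rho$ to the expected log-likelihood ratio of the true set. Until that ratio approaches $H$, a random family of $e^H$ sets behaves like independent labels, for all policies at once.

## 6 Evaluating the Rates

In the first three examples, $s=|S|$ and the prior gives size $s$ probability at least $1/((s+1)(s+2))$.

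**No structure.** Choosing uniformly given the size gives $L(S)\le s\ln(eN/s)+2\ln(s+2)$. For large $s$ and small $\tau$, (4) gives depth about $N/(\tau s)$. This is the BH requirement, including its constant.

**Runs.** Choose the number $c$ of runs uniformly, and then the set uniformly. This gives
$$L(S)\le\ln\tbinom Nc+\ln\tbinom{s-1}{c-1}+3\ln(s+2).$$
For $N=10^6$, $s=100$ and $c=10$, we get $L(S)<166$. At $\tau=0.1$ we have $C_\tau<12.6$, so (4) gives the figure in the introduction.

**Clusters of any shape.** Consider a graph of maximum degree $\Delta\ge2$. A set with $c$ components is specified by $c$ roots and by which of at most $\Delta s$ edge inspections find a new member. Hence we can take
$$L(S)\le c\ln(eN/c)+s\ln(e\Delta)+3\ln(s+2).$$
Once the average cluster has $\ln N$ members, the geometric-mean depth is $O_\tau(\Delta)$, however sparse the signals are.

**The kernel model.** In [1], labels are independent with null probabilities $\alpha_i=\alpha(\mathrm{loc}_i)$. Call this law $\mu_\alpha$, and let $\bar s=\sum_i(1-\alpha_i)\ge1$. Let $\ln N_{\rm eff}$ be the entropy of the probability vector $((1-\alpha_i)/\bar s)_i$. Since $0\le-\alpha\ln\alpha\le1-\alpha$, the entropy of $\mu_\alpha$ lies between $\bar s\ln(N_{\rm eff}/\bar s)$ and $\bar s\ln(eN_{\rm eff}/\bar s)$.

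Suppose $\alpha$ lies in an RKHS ball with sup-norm covering number $\mathcal N(\epsilon)$. Clip each center $g$ of a cover to $[0,1]$, and let $\nu$ be the uniform mixture of the laws $\mu_{(g+\epsilon)/(1+2\epsilon)}$. For the center nearest to $\alpha$, each label's probability falls by a factor of at most $1+2\epsilon$. Therefore
$$L(S)\le\ln(1/\mu_\alpha(S))+\ln\mathcal N(\epsilon)+2N\epsilon.$$
If $\ln\mathcal N(\bar s/N)=O(\bar s)$, then with $\epsilon=\bar s/N$ Rule A attains $\mathbb E D(S)/\bar s\le\ln(N_{\rm eff}/\bar s)+O_\tau(1)$ without knowing the surface. Theorem 2(a) and Gibbs' inequality give a matching lower bound, even when the surface is known. Up to constants, a smooth prior surface is thus worth the replacement of $N$ by $N_{\rm eff}$.

## 7 Conclusions and Limitations

For strong signals, description length determines what structure saves in null draws. It characterizes the attainable draws per discovery for every structure, and it fixes the minimax power at a given total budget. In both cases finite-sample FDR control survives arbitrary misspecification of the structure.

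**Limitations.** (1) The bounds match only when the signals are stronger than the Monte Carlo resolution. For a fixed Beta alternative validity is unchanged, but the power bounds may be loose. (2) We require independent, exactly uniform nulls. (3) Both rules need posterior marginals. These are tractable for Markov chains, trees and small mixtures of product laws, but not in general. (4) Theorem 4 is a worst-case statement over families, and its error terms decay only logarithmically. Particular families may be cheaper to search.

## Appendix A: Proof of Lemma 1

Let $Q_0(y)$ and $Q_1(y)$ be the probabilities that a null stream and an $f_1$ stream begin with the binary string $y$. If $y$ has length $m$ and $k$ ones, exchangeability gives
$$Q_1(y)\le\tbinom mk^{-1}=(m+1)Q_0(y).$$

We feed the original policy simulated streams, randomizing independently for each hypothesis. Suppose it has been shown $y$ at hypothesis $i$ and requests the $m$-th draw there. Make one real draw at $i$. If $i$ is still unbeaten, report the bit $b$ with probability $Q_1(yb)/Q_1(y)$. Otherwise report $b$ with probability proportional to $Q_0(yb)-Q_1(yb)/(m+1)$, which is nonnegative.

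An ideal signal produces a stream with law $Q_1$. For a null, induction and (1) show that a string $y$ of length $m$ is reported with $i$ unbeaten with probability $Q_1(y)/(m+1)$. It is reported with $i$ beaten with probability $Q_0(y)-Q_1(y)/(m+1)$. These sum to $Q_0(y)$, so the simulated streams have the required joint law. ∎

## Appendix B: Proofs for Draws per Discovery

### B.1 Proof of Theorem 1

Condition throughout on the non-null streams. Write $s=|S|$ and $F=|\mathcal C\setminus S|$.

**Step 1: The wealths factor $Z$.** A draw at $i$ multiplies $\Lambda_i$ by $1+1/n_i$ or by $0$. It therefore multiplies $Z$ by $1+\pi_i/n_i$ or by $1-\pi_i$. Hence $Z=\prod_iW_i$ at all times. All wealths are positive, because $Z\ge\nu(\emptyset)$.

While $i$ is unbeaten, induction gives $W_i\le n_i$. A draw thus adds at most $1$ to $W_i$, and so
$$W_i\le w+1\ \text{ for all } i,\qquad d_i\ge w\ \text{ for } i\in\mathcal C. \tag{5}$$
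For $U=\{i:G_i=\infty\}$ we have $\nu(U)\prod_{i\in U}n_i\le Z\le(w+1)^N$. The depths in $U$ are therefore bounded, and screening terminates.

By (1), an unbeaten null survives its next draw with probability $n_i/(n_i+1)$. Since
$$\frac{n_i}{n_i+1}\Big(1+\frac{\pi_i}{n_i}\Big)+\frac{1-\pi_i}{n_i+1}=1,$$
its wealth is a bounded martingale. Its final wealth has mean $1$.

**Step 2: FDR control.** Put $P_i=d_i/G_i$ for $i\in\mathcal C$. Then $\hat F=2(1+\#\{i:P_i>1/2\})$. The rule rejects the $\hat r$ hypotheses with $P_i\le t_{\hat r}$, where
$$\hat r=\max\{r\ge0:\#\{i:P_i\le t_r\}\ge r\}.$$

A screening transcript is an intersection of events concerning separate streams. Given the transcript, the null $P_i$ are therefore independent. By (1), they satisfy $\mathbb P(P_i\le t)=d_i/\lceil d_i/t\rceil\le t$, with equality at $t=1/2$.

For a null $i\in\mathcal C$, let $\hat F_i$ and $\hat r_i$ be computed with $P_i$ replaced by $0$. If $i$ is rejected, this replacement changes neither $\hat F$ nor the counts at thresholds $t_r$ with $r\ge\hat r$. Hence $\hat r_i=\hat r$ on that event. Conditionally on the transcript,
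$$\mathbb E\frac{\mathbb 1\{i\in\mathcal R\}}{1\vee|\mathcal R|}\le\mathbb E\frac{\mathbb 1\{P_i\le\tau\hat r_i/\hat F_i\}}{\hat r_i}\le\mathbb E\frac{\tau}{\hat F_i}\le\frac\tau2\,\mathbb E\frac1{1+\mathrm{Bin}(F-1,\frac12)}\le\frac\tau F.$$
Summing over the $F$ shortlisted nulls proves (a).

**Step 3: Shortlisted nulls shorten the screening.** Let $A\subseteq S$ be a fixed set whose members cannot be beaten during screening. At the end of screening, $Z\ge\nu(A)\prod_{i\in A}d_i$. We have $\ln W_i=W_i-1-\phi(W_i)$, where $\phi\ge0$ and $\phi$ increases on $[1,\infty)$. Together with (5), this gives
$$\sum_{i\in A}\ln d_i\le L(A)+s\ln(w+1)+\sum_{i\notin S}(W_i-1)-\phi(w)F.$$
The sum over nulls has mean zero by Step 1. Therefore
$$\mathbb E\sum_{i\in A}\ln d_i+\frac{\mathbb EF}{2e\tau}\le L(A)+s\ln(w+1). \tag{6}$$

**Step 4: The cost of confirmation.** Since $(\ln y)_+\le y/e$, every $r\ge1$ satisfies
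$$r\ln\frac1{t_r}=r\ln2+r\Big(\ln\frac{\hat F}{2\tau r}\Big)_+\le r\ln2+\frac{\hat F}{2e\tau}. \tag{7}$$

Under $\mathbb P_S$, every signal is shortlisted and has $P_i=0$. So $\hat r\ge s$, and all signals are rejected. By (5), the final depth of a signal is at most
$$\lceil d_i/t_s\rceil\le\frac{d_i}{t_s}\Big(1+\frac1{2w}\Big).$$
Also $\mathbb E\hat F=2+\mathbb EF$. Now add (6) with $A=S$ to the expectation of (7) with $r=s$. The terms in $\mathbb EF$ cancel, leaving
$$D(S)\le L(S)+s\ln\Big[2(w+1)\Big(1+\frac1{2w}\Big)\Big]+\frac1{e\tau}.$$
The bracket equals $2w+3+1/w\le C_\tau$, which proves (4).

**Step 5: The list size.** Work under $\mathbb P_S$. Let $K\sim\mathrm{Bin}(F,\frac12)$ be the number of nulls that survive calibration, and put $\vartheta=(1+\tau)/2$. Below, $c$ and $c'$ are positive constants depending only on $\tau$.

The event $\tau K>\vartheta(1+F-K)$ forces $K>F\vartheta/(\vartheta+\tau)$, and $\vartheta/(\vartheta+\tau)>1/2$. By Hoeffding's inequality, its conditional probability is at most $e^{-cF}$. It contributes at most $\sup_FFe^{-cF}$ expected false rejections.

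Outside this event, condition on the calibration. The number of nulls with $P_i\le t_r$ is then a sum of independent indicators with mean at most $2Kt_r\le\vartheta r$. If $\hat r=r\ge2s/(1-\vartheta)$, this number is at least $r-s\ge(1+\vartheta)r/2$. By Chernoff's bound, that has probability at most $e^{-c'r}$. Summing $re^{-c'r}$ over $r$ gives $\mathbb E_S|\mathcal R|\le\Gamma_\tau s$. ∎

### B.2 Proof of Proposition 1

The capped rule is the step-up rule of Step 2 applied to $P_i=d_i/\min(G_i,2M)$. The cap can only increase $P_i$. It does not change the event $\{P_i>1/2\}$, because $d_i\le M$. The FDR proof therefore applies unchanged.

Let $a=|A|$, and assume $a\ge1$. Order the screening depths in $A$ as $d_{(1)}\le\dots\le d_{(a)}$, with shortlisted hypotheses first. The other members of $A$ have depth $M$.

We claim that $d_{(k)}/t_k\ge2M$ whenever $k>|A\cap\mathcal R|$. If the $k$-th hypothesis is not shortlisted, this follows from $t_k\le1/2$. If it is shortlisted and the inequality fails, the first $k$ members of $A$ all have $P_i\le t_k$. They are then all rejected, which is a contradiction.

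Using $t_k\ge t_ak/a$ and $\sum_{k\le a}\ln(a/k)\le a$, we obtain
$$|A\setminus\mathcal R|\ln(2M)\le\sum_{k\le a}\ln\frac{d_{(k)}}{t_k}\le\sum_{i\in A}\ln d_i+a\ln\frac1{t_a}+a.$$
Apply (6), then (7) with $r=a$, and finally $\mathbb E\hat F\le2+\mathbb EF+2|S\setminus A|$. ∎

### B.3 Proof of Theorem 2

Define $\omega_{\mathcal R}(S)=2^{-|S|}\binom{|\mathcal R|}{|S|}^{-1}$ for nonempty $S\subseteq\mathcal R$, and $\omega_{\mathcal R}(S)=0$ otherwise. These weights sum to at most $1-2^{-N}$.

For a given $S\in\mathcal F$, write $s=|S|$, $X=\sum_{i\in S}\ln n_i$ and $Q=s/|\mathcal R|$. Under $\mathbb P_S$ we have $Q\le1$, $\prod_{i\in S}\Lambda_i=e^X$ and $\omega_{\mathcal R}(S)\ge(Q/2e)^s$. Hence (2) gives
$$1>\sum_{S\in\mathcal F}\mathbb E_\emptyset\,\omega_{\mathcal R}(S)\ge\sum_{S\in\mathcal F}(2e)^{-s}\,\mathbb E_S\big[e^{-X}Q^s\big]. \tag{8}$$

For (a), Jensen's inequality applied twice gives
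$$\mathbb E_S[e^{-X}Q^s]\ge\exp\{-D(S)-s\,\mathbb E_S\ln(1/Q)\}\ge e^{-D(S)}\Gamma^{-s}.$$

For (b), $Q=1-\mathrm{FDP}$, so $\bar Q=\mathbb E_SQ\ge1-\tau$. Let $\tilde{\mathbb E}$ denote expectation under the law with density $Q/\bar Q$ relative to $\mathbb P_S$. Then $\tilde{\mathbb E}X\le D(S)/\bar Q$, and convexity of $u\ln u$ gives $\tilde{\mathbb E}\ln Q\ge\ln\bar Q$. Therefore
$$\mathbb E_S[e^{-X}Q^s]=\bar Q\,\tilde{\mathbb E}[e^{-X}Q^{s-1}]\ge\bar Q^se^{-D(S)/\bar Q}\ge(1-\tau)^se^{-D(S)/(1-\tau)}.$$
Substituting these bounds into (8) proves both parts. ∎

### B.4 Proof of Theorem 3

Theorem 1 gives $C_\tau^*\le C_\tau$. For the lower bound, fix $\tau<1/2$. Let $\nu$ include each hypothesis independently with probability $\tau$, and draw $S$ from $\nu$.

Put $\kappa=\tau/(1-\tau)$. By (2), the final posterior null probability of $i$ is $v_i=1/(1+\kappa\Lambda_i)$. Its posterior expected contribution to the cost is $(1-v_i)\ln n_i=g(v_i)$, where
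$$g(v)=\Big[(1-v)\ln\frac{1-v}{\kappa v}\Big]_+ .$$
This function is convex and nonincreasing, with $g(1)=0$.

Let $s_0=\tau N-N^{2/3}$. Define $\bar v$ as the average of $v_i$ over $\mathcal R$ if $|\mathcal R|\ge s_0$, and as $1$ otherwise. That average is the posterior mean of the FDP, and $|\mathcal R|\ge|S|$. Hence $\mathbb E\bar v\le\tau+o(1)$ as $N\to\infty$. Jensen's inequality gives
$$\mathbb E D(S)\ge s_0\,\mathbb Eg(\bar v)\ge s_0\,g(\tau+o(1)).$$

On the other hand, $\mathbb EL(S)\le N\tau\ln(e/\tau)$ and $\mathbb E|S|=N\tau$. Letting $N\to\infty$, every achievable $C$ satisfies
$$\ln C\ge2(1-\tau)\ln\frac{1-\tau}\tau-\ln\frac e\tau=\ln\frac1{e\tau}-O\Big(\tau\ln\frac1\tau\Big).\qquad∎$$

## Appendix C: Proofs for the Total Budget

Write $\ell=\ln(N/s)$ and $x=B/(N\ell)$.

### C.1 Proof of Theorem 4(a)

We analyze the run that ignores the budget limit, and treat an overrun separately.

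**Step 1: FDR control.** Each examination concerns a hypothesis not previously sampled. If it is null, it ends unbeaten with conditional probability $1/n$. The number $V$ of examined unbeaten nulls thus has mean at most $(J+J')/n$. Since $\mathrm{FDP}\le V/R_0$, we get $\mathrm{FDR}\le\tau$.

**Step 2: The budget.** Assume from now on that $|S|\le s$. The non-nulls use at most $sn\le B/\sqrt q$ draws.

Successive null examinations have independent costs distributed as $\min(G,n-1)$, where $G$ has the law (1). This variable has mean at most $1+\ln n\le q$ and second moment at most $2n$. The total null cost is therefore dominated by a sum with mean at most $(J+J')q\le(1-2/\sqrt q)B$ and variance at most $2B^2/(sq^{3/2})$. By Chebyshev's inequality, an overrun has probability at most $2/(s\sqrt q)$.

An overrun loses at most $s$ signals, and the cutoff in the last step of the rule loses at most $R_0$. Together they contribute $O(s/(\tau\sqrt q))$ expected misses.

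**Step 3: Few surveyed signals are surprising.** Condition on the non-null streams, and let $A=\{i\in S:G_i\ge n\}$. Let $\mathcal D_t$ contain the members of $A$ that are not among the first $t$ examined and have $\pi_i^{(t)}\le q^2s/B$.

Let $i_1,\dots,i_J$ be the survey order, and let $\tilde Z$ be the mixture (3) built from $\tilde\Lambda$. Examining $i=i_{t+1}$ multiplies $\tilde Z$ by
$$b_t=1-\pi_i^{(t)}+\pi_i^{(t)}\tilde\Lambda_i.$$
For a null, $b_t$ has conditional mean $1$, so $\ln b_t$ has conditional mean at most $0$. After the survey, $\tilde Z\ge\nu(S)\prod_{i\in S}\tilde\Lambda_i$. Therefore
$$\mathbb E\sum_{t<J:\ i_{t+1}\in S}\ln\frac{\tilde\Lambda_{i_{t+1}}}{b_t}\le L(S).$$

For $i_{t+1}\in S\setminus A$, we have $\tilde\Lambda=1/2$ and the summand is at least $-\ln2$. For $i_{t+1}\in A$, we have $\tilde\Lambda=(n+1)/2$ and the summand is nonnegative. For $i_{t+1}\in\mathcal D_t$, it is at least
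$$-\ln\Big(\frac2{n+1}+\frac{q^2s}B\Big)\ge q':=q-\ln(2q^2).$$
The next hypothesis is uniform among the $N-t$ remaining, so
$$q'\sum_{t<J}\frac{\mathbb E|\mathcal D_t|}{N-t}\le L(S)+\frac JN|S\setminus A|\ln2. \tag{9}$$

**Step 4: Few unsurveyed signals are left out.** Since $\sum_i\pi_i^{(T)}\le s$, a hypothesis that is never examined has $\pi_i^{(T)}\le s/(J'+1)\le q^2s/B$. Every unexamined member of $A$ therefore lies in $\mathcal D_T$.

Each member of $\mathcal D_t$ escapes the rest of the survey with probability $(N-J)/(N-t)$. Averaging over $T$ and using (9), the expected number of unexamined members of $A$ is at most
$$\frac{N-J}{Jq'}L(S)+|S\setminus A|.$$
It is also at most $s(1-J/N)$. Combining this with Step 2,
$$\mathbb E|S\setminus\mathcal R|\le s\Big(1-\frac JN\Big)\min\Big\{1,\frac{NL(S)}{sJq'}\Big\}+2\,\mathbb E|S\setminus A|+O\Big(\frac s{\tau\sqrt q}\Big). \tag{10}$$

If $J=N$, the first term vanishes. Otherwise $Jq'=(1-o(1))B$. When $x\le1$ we have $q\le\ell+\ln\ell$, so $J/N\ge x-o(1)$. When $x>1$, monotonicity of $B/\ln(B/s)$ in $B$ gives $J/N\ge1-o(1)$. Finally, for $i\in S$, $\mathbb P(i\notin A\mid p_i^*)\le\min\{1,p_i^*B/s\}$. Substituting into (10) proves the claim. ∎

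### C.2 Proof of Theorem 4(b)

By Lemma 1, it suffices to treat ideal signals. Fix $\epsilon\in(0,1/8)$, and put $u=\min\{1,NH/(sB)\}$. Let $\mathcal G$ be the event that all three of the following hold:

- $|S|\le s$;
- $\prod_{i\in S}\Lambda_i\le e^{(1-\epsilon)H}$;
- $|\mathcal R|>s/\epsilon$, or $|S\setminus\mathcal R|\ge(\Phi(H)-8\epsilon)s$.

The required bound on misses is trivial if $\Phi(H)\le8\epsilon$. We may therefore assume $x<1$, so that $B<N\ln N$ and $\Phi(H)=u(1-x)$.

**Step 1: Information per draw under independent labels.** Let $\mathbb P_\rho$ draw independent labels $\theta_i=\mathbb 1\{i\in S\}$ with mean $\rho=(1-4\epsilon)us/N$. By (2), the labels remain independent given the transcript, and the posterior mean of $\theta_i$ is at most $\rho n_i$.

Let $X_t=\sum_i\theta_i\ln n_i$ after $t$ draws, held constant once the policy stops. Put $\lambda=\epsilon/\ln(B+1)$, so that $\lambda\le1$ and $n_i^\lambda\le e^\epsilon$. A draw at $i$ multiplies $e^{\lambda X_t}$ by at most $1+\lambda\theta_i/n_i$. Conditional independence gives
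$$\mathbb E[\theta_ie^{\lambda X_t}\mid\text{transcript}]\le\rho\,n_i^{1+\lambda}\,\mathbb E[e^{\lambda X_t}\mid\text{transcript}].$$
Each draw therefore multiplies $\mathbb Ee^{\lambda X_t}$ by at most $1+\lambda\rho e^\epsilon$. For every policy and every $y>0$, Markov's inequality yields
$$\mathbb P_\rho(X_B>e^\epsilon\rho B+y)\le e^{-\lambda y}. \tag{11}$$

**Step 2: $\mathcal G$ is typical under independent labels.** Take $y=\epsilon\min\{H,s\ell\}$. Both $H/\ln N$ and $s\ell/\ln N$ diverge, so $\lambda y\to\infty$. Also $e^\epsilon\rho B\le(1-2\epsilon)uxs\ell$ and $uxs\ell\le H$. By (11), with probability $1-o(1)$,
$$X_B\le(1-\epsilon)H\qquad\text{and}\qquad X_B\le\big((1-2\epsilon)ux+\epsilon\big)s\ell.$$

Call $i$ *deep* if $\ln n_i\ge(1-\epsilon)\ell$. The second inequality leaves at most $(ux+2\epsilon)s$ deep signals.

A hypothesis that is not deep has posterior signal probability at most $(s/N)^\epsilon$. On the event $|\mathcal R|\le s/\epsilon$, the expected number of rejected signals that are not deep is thus $o(s)$. The probability that this event occurs and that number exceeds $\epsilon s$ is $o(1)$.

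Finally, $(u-5\epsilon)s\le|S|\le s$ with probability $1-o(1)$. Subtracting the two kinds of rejected signals from $|S|$ shows that $\mathbb P_\rho(\mathcal G)=1-o(1)$, uniformly over policies.

**Step 3: One family defeats all policies.** Draw $M=\lfloor e^H\rfloor$ independent sets $S_1,\dots,S_M$ from the same label law. For each $\Lambda\in\{0,\dots,B+1\}^N$ and each $\mathcal R$, define
$$f_{\Lambda,\mathcal R}(S)=\mathbb 1_{\mathcal G}\prod_{i\in S}\Lambda_i\ \in\ [0,e^{(1-\epsilon)H}].$$
Let $\bar f_{\Lambda,\mathcal R}$ be its mean under the label law. We claim that, with probability $1-o(1)$,
$$\frac1M\sum_{j\le M}f_{\Lambda,\mathcal R}(S_j)\ge(1-\epsilon)\bar f_{\Lambda,\mathcal R}-\epsilon\qquad\text{for all }(\Lambda,\mathcal R). \tag{12}$$
The inequality is automatic when $\bar f_{\Lambda,\mathcal R}\le\epsilon$. Otherwise, the multiplicative Chernoff bound shows that it fails with probability at most $\exp(-\epsilon^3e^{\epsilon H}/4)$. There are $(2B+4)^N=e^{O(N\ln N)}$ pairs, and $e^{\epsilon H}$ eventually exceeds every power of $N$. A union bound proves the claim.

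Fix sets satisfying (12), and let $\mathcal F$ consist of those of size at most $s$. Given any policy, evaluate (12) at its final $(\Lambda,\mathcal R)$ and take the expectation under $\mathbb P_\emptyset$. By (2),
$$\frac1M\sum_{j\le M}\mathbb P_{S_j}(\mathcal G)\ge(1-\epsilon)\,\mathbb P_\rho(\mathcal G)-\epsilon\ge1-3\epsilon$$
for large $N$. Sets of size greater than $s$ contribute zero, so some $S\in\mathcal F$ has $\mathbb P_S(\mathcal G)\ge1-3\epsilon$. For this set, $|\mathcal R|>s/\epsilon$ implies $\mathrm{FDP}>1-\epsilon$. Letting $\epsilon\to0$ slowly enough completes the proof. ∎

### C.3 The minimax value under FDR control alone

If $\mathrm{FDR}\le\tau$, the event $\mathrm{FDP}\ge1-o(1)$ has probability at most $\tau+o(1)$. Theorem 4(b) then forces at least $((1-\tau)\Phi(H)-o(1))s$ expected misses on some $S\in\mathcal F$.

Conversely, take any family of at most $e^H$ sets of size at most $s$, and put $\tau'=q^{-1/4}$. With probability $\tau-\tau'$, reject everything. Otherwise run Rule B at level $\tau'$, with $\nu$ uniform on the family. This policy has $\mathrm{FDR}\le\tau$. When the non-null p-values are $o(s/B)$ in probability, (10) bounds its expected misses by $((1-\tau)\Phi(H)+o(1))s$. ∎
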